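# Link Recommendations for the Fairness of Every User: Approximation Thresholds for Personalized PageRank

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network can be fair on aggregate while the personalized PageRank of each user is strongly biased towards one group. We study how to recommend links so that the largest bias of any user is small. Each user has its own menu of admissible link sets, and recommendations are assumed to be accepted. Let $\gamma$ be the restart probability.

For two groups and weighted recommendations, we give a near-linear time algorithm whose approximation ratio is arbitrarily close to $2-\gamma$. For three or more groups, with bias measured in the Euclidean norm, we compute a short schedule of weighted recommendations. The root-mean-square bias of every user is at most $1+(1-\gamma)/\sqrt{\gamma(2-\gamma)}$ times the optimum for fixed recommendations, plus an arbitrarily small additive error. If each user must receive a single link set from an explicit list, the attainable ratio is $(2-\gamma)/\gamma$. We prove that, for every fixed rational $\gamma$, improving any of these three constants is NP-hard.

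**Keywords:** personalized PageRank, link recommendation, fairness, hardness of approximation

## 1 INTRODUCTION

The links of a network determine whom its users encounter. Personalized PageRank (PPR) measures this exposure, and a user's view is fair if its PPR is divided among the groups in prescribed proportions. In homophilous networks, individual views can be very unfair even when the global PageRank is fair [19, 20].

Tsioutsiouliklis, Pitoura, Semertzidis and Tsaparas [19] proposed to repair the network itself through link recommendations. They computed the exact effect of adding links at one node, and in their experiments they steered users towards the groups that those users underserve. Their formulas also expose a conflict. A link that raises the red share of one user raises it for everyone who can reach that user, including those whose red share is already too high. How close to fair an efficient recommender can bring all users at once was left unanswered.

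We address this question when every user has its own menu of admissible recommendations, for example any $k$ of its most relevant candidates. We assume that recommended links are accepted, and we minimize the largest Euclidean distance between a user's group shares and the target. A *pure* plan gives each user one link set from its menu. A *mixed* plan may combine link sets with weights.

**Table 1: The three thresholds.**

| Setting | Threshold | At $\gamma=0.15$ |
|---|---|---|
| Two groups, mixed plan | $\rho_2=2-\gamma$ | 1.85 |
| Three or more groups, schedule of mixed plans | $\rho_3=1+\frac{1-\gamma}{\sqrt{\gamma(2-\gamma)}}$ | 2.61 |
| Pure plan, explicitly listed menus | $\rho_{\rm pure}=\frac{2-\gamma}{\gamma}$ | 12.33 |

The last ratio is that of balancing each user's immediate neighborhood. The first two come from letting each user correct its own PPR, given what all the others do. Our contributions are these:

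- For two groups, we find in near-linear time a mixed plan within a factor $(1+\eta)\rho_2$ of the optimum, for any $\eta>0$. When users receive any $k$ of their candidates, the plan can be rounded to ordinary links, with a loss that vanishes as the out-degrees grow.
- For any number of groups, we find in near-linear time a short schedule of mixed plans. The root-mean-square bias of every user is at most $\rho_3$ times the optimum for a single plan, plus $\eta$. For fixed $\gamma$ and $\eta$, we also estimate that optimum within a factor $\rho_3+\eta$ in polynomial time.
- We prove that none of the three constants can be lowered unless P = NP. The hard instances are simple graphs with small minority groups, and the target is demographic parity. The bounds for $\rho_3$ and $\rho_{\rm pure}$ use explicitly listed menus.

For three or more groups, we do not know how to construct efficiently a *single* plan with ratio $\rho_3$.

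Section 2 reviews earlier work and Section 3 defines the problem. Section 4 analyzes self-correction, Section 5 turns it into algorithms, and Section 6 proves the lower bounds.

## 2 RELATED WORK

**Fair PageRank.** The closest earlier result is in [20]: the PPR of every node is exactly fair if and only if every row of the transition matrix is exactly fair. FairWalk [16] also balances rows. Menus may make exact balance impossible. The argument behind the equivalence then gives the ratio $\rho_{\rm pure}$ (Lemma 3.2), and we know of no better earlier guarantee for our objective.

Recent work pursues fair PageRank through constrained optimization [12], greedy rewiring for the global vector or for one source [13], and edge reweighting [21]. The last of these finds locally optimal weights and allows one restart distribution per group. Gupta et al. [8] prove that matching prescribed global PageRank scores under a total edge budget has no constant-factor approximation. RePBubLik [9] inserts links to shorten the time that a walk needs to reach the other group.

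**PageRank optimization.** Maximizing a linear function of PageRank under per-node constraints is a Markov decision problem and is solvable in polynomial time [5, 6]. We use the same recursion, and our first algorithm is a form of value iteration. Our objective differs in being two-sided, so that in general no plan is best for all nodes.

**Games and learning.** In network reputation games [11], nodes choose links to maximize their own PageRank. Bindel, Kleinberg and Oren [3] bound the price of anarchy of opinion formation. Our condition for several groups resembles that of Blackwell's approachability theorem [4]. Passing from equilibria to no-regret sequences follows the pattern of Roughgarden's smoothness arguments [18]. One of our reductions uses the long code [2] and the standard decoding of labels from Fourier coefficients [10].

## 3 DEFINITIONS

### 3.1 Personalized PageRank and Bias

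Let $G=(V,E)$ be a directed graph whose $n$ nodes, or users, are partitioned into groups $S_1,\dots,S_g$. The target $\phi$ is a probability vector on the groups. *Demographic parity* is the choice $\phi_j=|S_j|/n$. Let $\gamma\in(0,1)$ be the restart probability, and put $\beta=1-\gamma$. Then
$$\rho_2=1+\beta,\qquad \rho_3=1+\frac{\beta}{\sqrt{1-\beta^2}},\qquad \rho_{\rm pure}=\frac{1+\beta}{1-\beta}.$$

For a transition matrix $P$, the PPR vector $\mathbf p_x$ is row $x$ of $\gamma(I-\beta P)^{-1}$. As in [19, 20], we remove the mass $\gamma$ that restarts place on $x$ and renormalize. This leaves $\overline{\mathbf p}_x=\sum_yP(x,y)\mathbf p_y$. The *bias* of $x$ is
$$b_P(x)=\big(\overline{\mathbf p}_x(S_j)-\phi_j\big)_{j=1}^g .$$

We use the inner product $\langle u,v\rangle=\frac12\sum_ju_jv_j$ and its norm $|\cdot|$. All biases lie in the set $\Omega$ obtained by translating the probability simplex by $-\phi$. This set contains $0$ and has diameter 1. For two groups we identify a bias with its first coordinate, and $|\cdot|$ is the absolute value. For a function $a$ on $V$, let $\|a\|=\max_x|a(x)|$.

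Let $c_y\in\Omega$ be the indicator vector of the group of $y$, minus $\phi$. For a probability vector $r$ on $V$, define
$$z(r,a)=\sum_y r(y)\big(\gamma c_y+\beta a(y)\big),\qquad (\Phi_Pa)(x)=z(P_x,a),$$
where $P_x$ is row $x$ of $P$.

**Lemma 3.1.** *We have $\Phi_Pb_P=b_P$. For every $a$, $\|b_P-a\|\le\|\Phi_Pa-a\|/\gamma$.*

*Proof.* The vector $\mathbf p_y$ is $\beta\overline{\mathbf p}_y$ plus mass $\gamma$ at $y$, which gives the first claim. The map $\Phi_P$ is a $\beta$-contraction, so $\|b_P-a\|\le\beta\|b_P-a\|+\|\Phi_Pa-a\|$. □

### 3.2 Menus and Plans

Let $N_x$ be the set of out-neighbors of $x$. A *slate* for $x$ is a set $L\subseteq V\setminus(N_x\cup\{x\})$ with $N_x\cup L\ne\emptyset$. Its row is the uniform distribution on $N_x\cup L$. Each user has a nonempty *menu* of slates, of one of two kinds:

- A *list menu* is given explicitly.
- A *candidate menu* consists of all $k_x$-element subsets of a given set $C_x$.

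A user who receives no recommendations has only the empty slate. We write $m$ for the total size of the graph, the lists and the candidate sets.

Let $R_x$ be the convex hull of the rows of the slates of $x$. A *mixed plan*, or simply a plan, is a matrix $P$ with $P_x\in R_x$ for all $x$. It describes a platform that draws the slate afresh at each visit. For a candidate menu, it equivalently gives the new links weights in $[0,1]$ that sum to $k_x$. A plan is *pure* if each row comes from a single slate.

The *unfairness* of a plan is $\|b_P\|$. Its minimum over all plans is $\mathrm{OPT}$, and its minimum over pure plans is $\mathrm{OPT}_{\rm pure}\ge\mathrm{OPT}$. Under demographic parity, the group shares of the global PageRank are $\phi+\frac\beta n\sum_xb_P(x)$, so small unfairness also makes the network nearly fair on aggregate.

A *schedule* is a sequence of plans $P^1,\dots,P^T$, with biases $b_1,\dots,b_T$. Its unfairness is
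$$\max_x\Big(\frac1T\sum_{i=1}^T|b_i(x)|^2\Big)^{1/2}.$$
Opposite biases in different rounds do not cancel in this measure.

The baseline is *local balancing*, in which every user minimizes the norm of $\ell_P(x)=\sum_yP(x,y)c_y$. The next lemma is a quantitative form of the equivalence in [20].

**Lemma 3.2.** *Every plan satisfies $\|b_P\|\le\|\ell_P\|\le\rho_{\rm pure}\|b_P\|$. Hence local balancing is a $\rho_{\rm pure}$-approximation, both among pure plans and among mixed plans.*

*Proof.* Both inequalities follow from $b_P=\gamma\ell_P+\beta Pb_P$. Local balancing minimizes $\|\ell_P\|$. □

For pure plans and list menus, local balancing needs one scan of the lists. The following sections answer three questions.

**How fair is the network when each user corrects only its own bias?** We compare such plans with the optimum.

**Can these guarantees be reached efficiently?** We give near-linear time algorithms.

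**Can any efficient recommender do better?** We prove matching lower bounds.

## 4 THE ROLE OF SELF-CORRECTION IN FAIRNESS

For $a\in\Omega^V$, let $F(a)(x)$ be the point of least norm in the polytope $K_x(a)=\{z(r,a):r\in R_x\}$. A plan with bias $b$ is *self-correcting* if $F(b)=b$. Equivalently,
$$\langle b(x),\,b(x)-z(r,b)\rangle\le0\qquad\text{for all }x\in V,\ r\in R_x.\tag{1}$$

**Lemma 4.1.** *A self-correcting plan exists. A plan is self-correcting if and only if no user can reduce the norm of its bias by changing only its own row.*

*Proof.* The set $K_x(a)\subseteq\Omega$ is the convex hull of finitely many points that depend continuously on $a$, and its point of least norm is unique. So $F$ is continuous, and Brouwer's theorem gives a fixed point $b$. Choose $P_x\in R_x$ with $z(P_x,b)=b(x)$. Then $b_P=b$ by Lemma 3.1.

The second claim rests on a rank-one update, as in [19]. Take any plan with bias $b$, and replace row $x$ by $r$ to obtain $P'$ with bias $b'$. The function $(I-\beta P')(b'-b)$ equals $z(r,b)-b(x)$ at $x$ and vanishes elsewhere. Therefore
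$$b'(x)=b(x)+\mu\,\big(z(r,b)-b(x)\big),\qquad \mu=(I-\beta P')^{-1}(x,x)\in[1,1/\gamma].$$
If (1) holds, then $|b'(x)|\ge|b(x)|$. If (1) fails for $r$, a small move of the row towards $r$ reduces the norm. □

### 4.1 Two Groups

**Theorem 4.2.** *For two groups, $F$ is a $\beta$-contraction, so all self-correcting plans have the same bias $b$. Let $P^*$ be any plan, with bias $b^*$, and let $X_0=x,X_1,\dots$ be the Markov chain with matrix $P^*$.*

1. *For every $x$, $\ |b(x)|\le|b^*(x)|+\mathbb E\sup_{t\ge1}\beta^t|b^*(X_t)|$. In particular, $\|b\|\le\rho_2\,\mathrm{OPT}$.*
2. *If $|b^*(x)|\le|b(x)|$ for all $x$, then $b^*=b$.*

*Proof.* Here $K_x(a)$ is an interval whose endpoints are $\beta$-Lipschitz in $a$. The value $F(a)(x)$ is the median of these endpoints and $0$, so it is $\beta$-Lipschitz too.

Let $\delta=b-b^*$. If $b(y)>0$, then $b(y)$ is the left endpoint of $K_y(b)$, and so $b(y)\le z(P_y^*,b)$. Subtracting $b^*(y)=z(P^*_y,b^*)$ gives
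$$\delta(y)\le\beta\,(P^*\delta)(y)\qquad\text{whenever }b(y)>0.\tag{2}$$

Suppose that $b(x)>0$, and let $t_0\ge1$ be the first time at which $b(X_{t_0})\le0$. Iterating (2) gives $\delta(x)\le\mathbb E[\beta^{t_0}\delta(X_{t_0})]$, where the event $t_0=\infty$ contributes zero because $\delta$ is bounded. Since $\delta(X_{t_0})\le|b^*(X_{t_0})|$, claim 1 follows. The case $b(x)<0$ is symmetric, and the case $b(x)=0$ is trivial.

Under the hypothesis of claim 2, we have $\delta(y)\le0$ whenever $b(y)\le0$. Together with (2), this rules out a positive maximum of $\delta$. By symmetry $\delta$ has no negative minimum. □

Thus self-correction is Pareto optimal. Moreover, a user whose bias cannot be repaired weakens the guarantee only for those users who are likely to reach it soon.

### 4.2 Any Number of Groups

In higher dimensions we replace the order argument by an inequality for squared distances. For all vectors $u,v,w$,
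$$|u-w|^2\le|v-w|^2+|w|^2+2\langle u,u-v\rangle,\tag{3}$$
because the right side minus the left side equals $|v-u-w|^2$.

This inequality lets us require (1) only on average. Write $\mathbb E_i$ for the average over the rounds of a schedule. For $\tau\ge0$, the schedule has *regret at most $\tau$* if
$$\mathbb E_i\langle b_i(x),\,b_i(x)-z(r,b_i)\rangle\le\tau\qquad\text{for all }x\in V,\ r\in R_x.$$

**Theorem 4.3.** *For any number of groups, a schedule with regret at most $\tau$ has unfairness at most $\rho_3(\mathrm{OPT}+\sqrt{2\tau})$. In particular, every self-correcting plan has unfairness at most $\rho_3\,\mathrm{OPT}$.*

*Proof.* Let $P^*$ be optimal, with bias $b^*$, and put $\Delta^2=\max_x\mathbb E_i|b_i(x)-b^*(x)|^2$. Fix $x$ and let $z_i=z(P_x^*,b_i)$. Then
$$z_i-b^*(x)=\beta\sum_yP^*(x,y)\big(b_i(y)-b^*(y)\big),$$
so $\mathbb E_i|z_i-b^*(x)|^2\le\beta^2\Delta^2$ by convexity.

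Apply (3) with $u=b_i(x)$, $v=z_i$ and $w=b^*(x)$. Averaging over $i$ and maximizing over $x$ gives $\Delta^2\le\beta^2\Delta^2+\mathrm{OPT}^2+2\tau$. Hence
$$\Delta\le\frac{\mathrm{OPT}+\sqrt{2\tau}}{\sqrt{1-\beta^2}}.$$

Now apply (3) with the same $u,v$ and with $w=0$. By the triangle inequality for root mean squares,
$$\big(\mathbb E_i|b_i(x)|^2\big)^{1/2}\le\big(\mathbb E_i|z_i|^2\big)^{1/2}+\sqrt{2\tau}\le\mathrm{OPT}+\beta\Delta+\sqrt{2\tau}.$$
Substituting the bound on $\Delta$ completes the proof. □

## 5 LINK RECOMMENDATIONS FOR ALL USERS

The running times in Theorems 5.1–5.3 count arithmetic operations. Throughout, $\eta\in(0,1)$.

### 5.1 Recommending for Two Groups

> **Algorithm 1: Two groups**
>
> 1. Set $a=0$ and $T=\lceil\gamma^{-1}\ln(3/(\gamma\eta))\rceil$.
> 2. Repeat $T$ times: replace $a$ by $F(a)$.
> 3. For each $x$, find slates $L_x^-$ and $L_x^+$ whose rows minimize and maximize $z(\cdot,a)$.
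> 4. Return the plan $P$ that mixes these two slates so that $z(P_x,a)=F(a)(x)$.

**Theorem 5.1.** *For two groups, Algorithm 1 returns a mixed plan with unfairness at most $(1+\eta)\rho_2\,\mathrm{OPT}$, in time $O\big(\frac m\gamma\log\frac3{\gamma\eta}\big)$.*

*Proof.* For a list menu, the extreme slates are found by a scan. For a candidate menu, they consist of the $k_x$ candidates with the smallest or the largest scores $\gamma c_y+\beta a(y)$, and linear-time selection finds them. So one evaluation of $F$ takes time $O(m)$.

Let $b$ be the fixed point of $F$. The final $a$ satisfies $\|a-b\|\le\beta^T\|b\|$, and hence $\|F(a)-a\|\le2\beta^T\|b\|$. Since $\Phi_Pa=F(a)$, Lemma 3.1 gives
$$\|b_P\|\le\|a\|+\|F(a)-a\|/\gamma\le(1+3\beta^T/\gamma)\|b\|\le(1+\eta)\|b\|.\tag{4}$$
Theorem 4.2 bounds $\|b\|$. □

With candidate menus we can also output ordinary, unweighted links.

**Theorem 5.2.** *Suppose that there are two groups, that all menus are candidate menus, and that $|N_x|+k_x\ge D$ for every user with more than one slate. In the same running time we can find a pure plan with unfairness at most*
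$$(1+\eta)\Big(1+\frac{\beta}{\gamma D}\Big)\rho_2\,\mathrm{OPT}+\frac1{2D}.$$

*Proof.* In place of step 4, transform $L_x^-$ into $L_x^+$ by exchanging one candidate at a time. Each exchange changes $z(\cdot,a)$ by at most $(\gamma+2\beta\|a\|)/D$. The number $F(a)(x)$ lies between the first and last values, so some slate in the sequence has a value within half this amount of it. Choose that slate.

By Lemma 3.1, the bound (4) increases by at most $(\gamma+2\beta\|a\|)/(2\gamma D)$. Finally, $\|a\|\le(1+\eta)\|b\|$. □

### 5.2 Recommending for More than Two Groups

We describe a row of $R_x$ by a probability vector $q$. For a list menu, $q$ is a distribution on the slates. For a candidate menu with $k_x\ge1$, it is a distribution on $C_x$ with entries at most $1/k_x$, and the link to $y$ has weight $k_xq(y)$. In both cases the row is affine in $q$.

We use the standard guarantee for entropic online mirror descent [15]. Take a closed convex set of distributions on at most $m$ items that contains the uniform distribution. Against any $T$ linear losses with coefficients in $[-1,1]$, the average loss of the method exceeds that of the best fixed point of the set by at most $\sqrt{2\ln m/T}$. For our sets, an update is a multiplicative reweighting followed by capping and rescaling, which needs only sorting [22].

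> **Algorithm 2: Any number of groups**
>
> 1. Set $\tau=\eta^2/(2\rho_3^2)$ and $T=\lceil8\ln m/\tau^2\rceil$. Start one copy of mirror descent for each user.
> 2. For $i=1,\dots,T$:
>    - Let $P^i$ consist of the users' current rows.
>    - Iterate $\Phi_{P^i}$ from $0$ to obtain $a_i$ with $\|a_i-b_i\|\le\tau/8$.
>    - Give each user $x$ the loss $r\mapsto\langle a_i(x),z(r,a_i)\rangle$.
> 3. Return $P^1,\dots,P^T$.

**Theorem 5.3.** *Algorithm 2 returns a schedule of $O(\log m/(\gamma^2\eta^4))$ mixed plans with unfairness at most $\rho_3\,\mathrm{OPT}+\eta$, in time $\tilde O(gm/(\gamma^3\eta^4))$.*

*Proof.* All the vectors in the loss lie in $\Omega$ and so have norm at most 1. Up to a constant term, the loss is therefore linear in $q$ with coefficients in $[-1,1]$. The average regret of each user for these losses is at most $\tau/2$.

Replacing $a_i$ by $b_i$ changes each loss by at most $\tau/4$, and the average regret by at most $\tau/2$. Since $z(P_x^i,b_i)=b_i(x)$, the schedule has regret at most $\tau$. Theorem 4.3 gives the bound on unfairness.

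The bound on $T$ follows from $\rho_3\le2/\sqrt\gamma$. Each round applies $\Phi_{P^i}$ a total of $O(\gamma^{-1}\log(8/\tau))$ times, at cost $O(gm)$ each. □

The same constant governs the estimation of the optimum for a single plan. The proof is in Appendix A.

**Theorem 5.4.** *Fix a rational $\gamma$ and $\eta>0$. For any number of groups, we can compute in polynomial time a number $\Lambda$ with $\Lambda\le\mathrm{OPT}\le(\rho_3+\eta)\Lambda$.*

## 6 THE LIMITS OF LINK RECOMMENDATION

**Theorem 6.1.** *Fix a rational $\gamma\in(0,1)$, the number of groups $g$, and a constant $\rho$. In each case below there is a constant $\varepsilon>0$ for which it is NP-hard to distinguish instances with $\mathrm{OPT}_{\rm pure}\le\varepsilon$ from instances with the stated property.*

1. *For $g=2$, $\rho<\rho_2$ and candidate menus: $\mathrm{OPT}>\rho\varepsilon$. This holds, with the same $\varepsilon$, when all out-degrees after recommendation exceed any prescribed constant.*
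2. *For $g\ge3$, $\rho<\rho_3$ and list menus: every schedule, and hence every mixed plan, has unfairness greater than $\rho\varepsilon$.*
3. *For $g\ge2$, $\rho<\rho_{\rm pure}$ and list menus: $\mathrm{OPT}_{\rm pure}>\rho\varepsilon$.*

*In all cases the graph is simple and unweighted, and the target is demographic parity.*

Since $\varepsilon$ is a constant, the additive errors in Theorems 5.2 and 5.3 can be made negligible on these instances, by taking $D$ large or $\eta$ small.

### 6.1 Two Tools

A *system* with discount $\alpha$ and bundle size $M$ is a finite ordered set of *agents*, each with a nonempty list of *options* $(o,Y)$. The *offset* $o\in\mathbb Q^g$ has coordinate sum zero. The *bundle* $Y$ is either a set of $M$ earlier agents or the symbol $\bot$. A *solution* gives each agent a distribution on its options. It determines the values
$$v(x)=\mathbb E\,[\,o+\alpha\,v(Y)\,],$$
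where $v(Y)$ is the average of $v$ over $Y$, and $v(\bot)=0$.

**Lemma 6.2.** *Fix $g$, a rational $\gamma$, a rational $\alpha\in(0,\beta)$ and a finite set of offsets. There are constants $M_0$ and $\sigma>0$ with the following property. Every system with this discount and these offsets, and with bundle size divisible by $M_0$, can be converted in polynomial time into an instance with list menus and demographic parity. Plans correspond to solutions, and pure plans to deterministic solutions. Each agent $x$ is a user with bias $\sigma v(x)$, and all other users have bias zero.*

A *clause family* on a set $Z$ is a nonempty collection of *clauses*. Each clause is a collection of $M$-element subsets of $Z$, again called bundles. The *elements* of a clause $e$ are those of the union of its bundles. For a function $f$ on $Z$, we write $f(Y)$ and $f(e)$ for its averages over a bundle and over the elements of a clause.

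A function $f:Z\to\{\pm1\}$ *splits* the family if every clause has a bundle on which $f\equiv1$ and a bundle on which $f\equiv-1$.

**Lemma 6.3.** *(i) For each fixed $M$, and for clauses of three bundles, it is NP-hard to distinguish splittable families from families in which every $f:Z\to\{\pm1\}$ is constant on the elements of some clause.*

*(ii) For each fixed $M_0$ and $\kappa>0$, there is a multiple $M$ of $M_0$ for which it is NP-hard to distinguish splittable families from families with the following property. For every $f$ from $Z$ to the unit ball of a Euclidean space, the average over the clauses $e$ of $\max_{Y\in e}|f(Y)-f(e)|$ is at most $\kappa$.*

The two lemmas are proved in Appendices B and C.

### 6.2 Proof of Theorem 6.1

In each case we build a system from a clause family and apply Lemma 6.2, with $\varepsilon=\sigma$. A *block* is a fresh copy of $Z$ whose elements are agents, together with a copy of the clauses. The offsets are fixed before $M$ is chosen. The number of stages is constant, so the systems have polynomial size.

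**Case 1: two groups.** Choose $\alpha<\beta$ with $1+\alpha>\rho$, and use Lemma 6.3(i). Create one block whose agents have the options $(\pm1,\bot)$. For every clause $e$ and sign $s$, create an agent $x_{e,s}$ with the options $(s(1+\alpha),Y)$ for $Y\in e$.

If $f$ splits the family, give the block the values $f$, and let $x_{e,s}$ choose a bundle on which $f\equiv-s$. All values are then $\pm1$.

In the other case, take any solution and color the block by the signs of its values, counting zero as positive. Some clause $e$ has all its elements of one color $s$. Then $s\,v(x_{e,s})\ge1+\alpha>\rho$.

It remains to pass to candidate menus. In the instance of Appendix B every slate has the same size $D$, and the three slates of $x_{e,s}$ have the same core nodes. Make these core nodes its existing neighbors, and let it choose any $M$ elements of $e$. Let each block agent choose any $D$ core nodes. The sets of available rows only grow, so the good pure plan survives. The lower bound also survives, since it used only the signs of the values in the block. Finally, $D\ge M$ can be any sufficiently large suitable constant, and $\sigma$ does not depend on it.

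**Case 2: three or more groups.** The construction forces a unit error at every stage, in a direction almost orthogonal to the error accumulated so far.

We work in the plane of vectors that have sum zero and are supported on the first three coordinates. Its unit circle is a rational conic containing $(1,-1,0,\dots,0)$, so rational points are dense in it. Put
$$r_i=(\alpha^2+\dots+\alpha^{2i})^{1/2},\qquad r_0=0,\qquad B=\frac2{1-\alpha},\qquad C=B+1.$$
Choose $\alpha<\beta$, then an integer $h$, and then $\kappa>0$, so that
$$1+r_{h+1}-(h+1)C\kappa>\rho.\tag{5}$$
Let $\Theta$ be a finite set of rational unit vectors such that every point of the circle is within distance $\kappa$ of $\Theta$.

Use Lemma 6.3(ii). Every block will have a *direction* in $\Theta$.

- Stage 0 is one block, with an arbitrary direction $t$ and options $(\pm t,\bot)$.
- For $i<h$, take every block of stage $i$, with its direction $t$, every clause $e$ of that block, every sign $s$ and every $t'\in\Theta$. Create a block of stage $i+1$ with direction $t'$. Its agents have the options $(s\alpha t\pm t',Y)$ for $Y\in e$.
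- For every such choice of $(e,s,t')$ at stage $h$, create one *final agent* with the options $(s\alpha t+t',Y)$ for $Y\in e$.

Suppose that $f$ splits the family. An agent built on $(e,s,t')$ chooses a bundle on which $f\equiv-s$, which cancels the term $s\alpha t$. By induction, agent $y$ of a block with direction $t'$ can obtain the value $f(y)t'$, and a final agent obtains $t'$. All values have norm 1.

Now suppose that the family has the property in Lemma 6.3(ii). Take any schedule of solutions, and let $\bar v$ be the average of their value functions. All offsets have norm at most 2, so all values have norm at most $B$. Apply the property to $v/B$ in each round and average over the rounds. It follows that every block has a clause $e$ for which $\max_{Y\in e}|v(Y)-v(e)|$ is at most $B\kappa$ on average over the rounds. Call such a clause *flat*.

If $e$ is flat and its block has direction $t$, every agent $x$ built on $(e,s,t')$ satisfies
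$$\big|\bar v(x)-\alpha(\bar v(e)+st)-\nu_xt'\big|\le B\kappa\tag{6}$$
for some $\nu_x\in[-1,1]$. For a final agent, $\nu_x=1$.

We claim that every stage $i\le h$ has a block in which all convex combinations of the vectors $\bar v(y)$ have norm at least $r_i-iC\kappa$. This is trivial for $i=0$. Given such a block, with direction $t$, take a flat clause $e$ and a sign $s$ with $s\langle t,\bar v(e)\rangle\ge0$. The vector $u=\bar v(e)+st$ satisfies
$$|u|\ge\sqrt{|\bar v(e)|^2+1}\ge\sqrt{r_i^2+1}-iC\kappa.$$
Let $\theta=u/|u|$, and note that $\alpha\sqrt{r_i^2+1}=r_{i+1}$.

If $i<h$, choose $t'\in\Theta$ with $|\langle\theta,t'\rangle|\le\kappa$. By (6), every agent $x$ of the block built on $(e,s,t')$ has
$$\langle\theta,\bar v(x)\rangle\ge\alpha|u|-\kappa-B\kappa\ge r_{i+1}-(i+1)C\kappa.$$
This inequality passes to convex combinations, which proves the claim.

If $i=h$, choose instead $t'\in\Theta$ with $\langle\theta,t'\rangle\ge1-\kappa$. By (6) and (5), the final agent $x$ built on $(e,s,t')$ has $|\bar v(x)|>\rho$. The root mean square of $|v(x)|$ over the rounds is at least $|\bar v(x)|$.

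**Case 3: pure plans.** All offsets are multiples of the unit vector $(1,-1,0,\dots,0)$, and we treat them as numbers. Let $\psi(u)=1+\alpha+\alpha u$. Its iterates converge to $(1+\alpha)/(1-\alpha)$, so we can choose $\alpha<\beta$ and $h$ with $\psi^h(-1)>\rho$.

Use Lemma 6.3(i). Stage 0 is one block with options $(\pm1,\bot)$. For $i<2h$, stage $i+1$ has one block for every ordered pair $(e_+,e_-)$ of clauses from stages at most $i$. Its agents have the options $(s(1+\alpha),Y)$ for $s=\pm1$ and $Y\in e_s$.

If $f$ splits the family, stage 0 takes the values $f$. A later agent $y$ takes the sign $s=f(y)$ and a bundle of $e_s$ on which $f\equiv-s$. By induction its value is $f(y)$.

In the other case, fix a deterministic solution. For each sign $s$, let $\mu_i^s$ be the maximum, over the clauses of stages at most $i$, of the least value of $s\,v(y)$ on the elements of the clause. These numbers are at least $-1$ and are nondecreasing in $i$.

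Consider the block of stage $i+1$ built on the two maximizing clauses. Color each of its agents by the sign of its chosen option. Some clause of this block has a single color $s$, and therefore $\mu_{i+1}^s\ge\psi(\mu_i^s)$. In $2h$ stages one sign occurs at least $h$ times. So some agent has a value of magnitude at least $\psi^h(-1)>\rho$. □

## 7 CONCLUSIONS

With two groups and weighted recommendations, letting each user correct its own PPR is Pareto optimal and can be approximated in near-linear time. No polynomial-time method has a better worst-case ratio unless P = NP. A third group raises the threshold from $2-\gamma$ to order $\gamma^{-1/2}$, both for schedules and for estimating the optimum, and further groups do not raise it again. Requiring one slate from an arbitrary list raises it to order $\gamma^{-1}$.

The main open question is whether a single plan with ratio close to $\rho_3$ can be constructed efficiently for three groups. Our reductions use small minorities, so the thresholds for a fixed target such as $(\frac12,\frac12)$ are also open, as is the case in which users may reject links.

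## REFERENCES

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. 1998. Proof verification and the hardness of approximation problems. *J. ACM* 45, 3.

[2] M. Bellare, O. Goldreich, and M. Sudan. 1998. Free bits, PCPs, and nonapproximability: towards tight results. *SIAM J. Comput.* 27, 3.

[3] D. Bindel, J. Kleinberg, and S. Oren. 2011. How bad is forming your own opinion? In *FOCS*.

[4] D. Blackwell. 1956. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1.

[5] B. C. Csáji, R. M. Jungers, and V. D. Blondel. 2014. PageRank optimization by edge selection. *Discret. Appl. Math.* 169.

[6] O. Fercoq, M. Akian, M. Bouhtou, and S. Gaubert. 2013. Ergodic control and polyhedral approaches to PageRank optimization. *IEEE Trans. Automat. Control* 58, 1.

[7] M. Grötschel, L. Lovász, and A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

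[8] P. Gupta, A. Jain, A. Mukhopadhyay, A. Bagchi, S. Ranu, and A. Chakraborty. 2026. Target PageRank: Matching prescribed PageRank scores via budgeted edge additions. arXiv:2611.06782.

[9] S. Haddadan, C. Menghini, M. Riondato, and E. Upfal. 2021. RePBubLik: Reducing polarized bubble radius with link insertions. In *WSDM*.

[10] J. Håstad. 2001. Some optimal inapproximability results. *J. ACM* 48, 4.

[11] J. Hopcroft and D. Sheldon. 2008. *Network Reputation Games*. Technical report, Cornell University.

[12] E. Kariotakis and A. Konar. 2026. FairRARI: A plug and play framework for fairness-aware PageRank. arXiv:2602.08589.

[13] C. Liu, H. Sun, A. N. Zehmakan, and Z. Zhang. 2026. Efficient edge rewiring strategies for enhancing PageRank fairness. arXiv:2602.02512.

[14] L. Lovász. 1973. Coverings and colorings of hypergraphs. In *Proc. 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing*.

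[15] F. Orabona. 2019. A modern introduction to online learning. arXiv:1912.13213.

[16] T. Rahman, B. Surma, M. Backes, and Y. Zhang. 2019. Fairwalk: Towards fair graph embedding. In *IJCAI*.

[17] R. Raz. 1998. A parallel repetition theorem. *SIAM J. Comput.* 27, 3.

[18] T. Roughgarden. 2015. Intrinsic robustness of the price of anarchy. *J. ACM* 62, 5.

[19] S. Tsioutsiouliklis, E. Pitoura, K. Semertzidis, and P. Tsaparas. 2022. Link recommendations for PageRank fairness. In *WWW*.

[20] S. Tsioutsiouliklis, E. Pitoura, P. Tsaparas, I. Kleftakis, and N. Mamoulis. 2021. Fairness-aware PageRank. In *WWW*.

[21] H. Wang, H. Zhou, and A. Gionis. 2026. Fairness-aware PageRank via edge reweighting. In *WSDM*. arXiv:2512.08055.

[22] M. K. Warmuth and D. Kuzmin. 2008. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *JMLR* 9.

## A PROOF OF THEOREM 5.4

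We relax the problem by letting the row depend on the walk so far. Fix a horizon $H\ge1$ and a start $x$. A *walk rule* assigns a row $r_\omega\in R_{x_t}$ to every sequence $\omega=(x_0=x,x_1,\dots,x_t)$ with $t<H$. It assigns a vector $w_\omega\in\Omega$ to every such sequence with $t=H$. For $t<H$, define
$$w_\omega=\sum_yr_\omega(y)\,(\gamma c_y+\beta w_{\omega y}).$$
The rows generate a random walk. Let $\omega_t$ be its history up to time $t$. The *cost* of the rule is $\max_{0\le t\le H}\mathbb E|w_{\omega_t}|^2$.

Let $\Lambda_H^2$ be the maximum over $x$ of the least cost. An optimal plan yields a rule with $w_\omega=b^*(x_t)$, so $\Lambda_H\le\mathrm{OPT}$.

**The gap.** Let $b$ be the bias of a self-correcting plan, and take a rule of least cost for $x$. Put $d_t=\mathbb E|b(x_t)-w_{\omega_t}|^2$. Apply (3) with $u=b(x_t)$, $v=z(r_{\omega_t},b)$ and $w=w_{\omega_t}$. By (1) and convexity,
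$$d_t\le\beta^2d_{t+1}+\Lambda_H^2\qquad(t<H).$$
Also $\sqrt{d_H}\le\|b\|+\Lambda_H$. Since $b(x)$ has least norm in $K_x(b)$,
$$|b(x)|\le|z(r_{\omega_0},b)|\le\Lambda_H+\beta\sqrt{d_1}\le\rho_3\Lambda_H+\beta^H(\|b\|+\Lambda_H).$$
Maximizing over $x$ gives
$$\mathrm{OPT}\le\|b\|\le\frac{\rho_3+\beta^H}{1-\beta^H}\,\Lambda_H.$$
A constant $H$ makes this factor at most $\rho_3+\eta/2$.

**The computation.** Use as variables the probability $f_\omega$ of each sequence and the vector $W_\omega=f_\omega w_\omega$. The constraints are
$$f_{(x)}=1,\qquad W_\omega\in f_\omega\Omega,$$
and, for $t<H$,
$$(f_{\omega y})_y\in f_\omega R_{x_t},\qquad W_\omega=\sum_y(\gamma f_{\omega y}c_y+\beta W_{\omega y}).$$
With auxiliary variables for the slate or link weights, these constraints define a polytope of polynomial size.

The cost is the maximum over $t$ of $\sum_\omega|W_\omega|^2/f_\omega$, where the sum runs over the sequences with $t$ steps and $0/0=0$. On the polytope we have $|W_\omega|\le f_\omega$. So each term equals $\max_{|u|\le1}\big(2\langle u,W_\omega\rangle-|u|^2f_\omega\big)$, which is convex and Lipschitz. The ellipsoid method [7] therefore computes $\Lambda_H^2$ to additive error $2^{-L}$, in time polynomial in $L$ and the input length.

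By Lemma 3.2, $\mathrm{OPT}=0$ exactly when each rational polytope $\{\sum_yr(y)c_y:r\in R_x\}$ contains $0$. Linear programming decides this, and in that case we output $0$. Otherwise one of these polytopes is at distance at least $2^{-\mathrm{poly}}$ from $0$, so $\mathrm{OPT}$ and $\Lambda_H$ are also at least $2^{-\mathrm{poly}}$. A polynomial $L$ then gives a lower estimate $\Lambda$ of $\Lambda_H$ with the required relative accuracy. □

## B PROOF OF LEMMA 6.2

Let $\lambda=1-\alpha/\beta$ and $D=M/(1-\lambda)$. Set $\phi_j=\lambda/(2g)$ for $j\ge2$, and give the remaining share to group 1. Choose a rational $\sigma>0$ with $\sigma|o_j|/\gamma\le\lambda/(2g)$ for all offsets $o$ and all $j$. Choose $M_0$ so that, whenever $M_0$ divides $M$, the numbers $D$, $D\phi_j$ and
$$n_j(o)=D\,(\phi_j+\sigma o_j/\gamma)$$
are integers. The numbers $n_j(o)$ sum to $D$. For $j\ge2$ they lie in $[0,\lambda D/g]$, and hence $n_1(o)\ge M$.

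Create a *core* with $D+1$ nodes in each group. Every core node links to $D\phi_j$ other core nodes of group $j$, for each $j$, and receives no recommendations. No link leaves the core and $\ell_P$ vanishes on it, so core nodes have bias zero.

The agents belong to group 1 and have no initial out-links. The slate for an option $(o,Y)$ consists of $Y$, taken to be empty if $Y=\bot$, and enough core nodes to reach exactly $n_j(o)$ nodes of each group $j$. Core nodes are taken in a fixed order. The row $r$ of this slate satisfies
$$z(r,b_P)=\sigma o+\beta\frac MD\,b_P(Y)=\sigma o+\alpha\,b_P(Y),$$
where $b_P(\bot)=0$. Induction along the order of the agents gives $b_P=\sigma v$.

Finally, add nodes that have no in-links and link to the core as core nodes do, until the population shares are exactly $\phi$. These nodes have bias zero. Since $\phi$ is a fixed positive rational vector, the number of nodes grows by at most a constant factor. □

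## C PROOF OF LEMMA 6.3

**(i)** It is NP-hard to decide whether the vertices of a 3-uniform hypergraph can be 2-colored with no monochromatic edge [14]. Replace each vertex by $2M-1$ copies. For each edge, and each choice of $M$ copies of each of its three vertices, form a clause from the three chosen sets.

A proper coloring splits this family. If there is no proper coloring, take any $f$ and color each vertex by the majority among its copies. Some edge is monochromatic. Choosing $M$ majority copies of each of its vertices gives a clause on which $f$ is constant.

**(ii)** We use the Label Cover theorem [1, 17]. An instance is a simple bipartite graph $(U,W)$ in which every $u\in U$ has degree $d$, with a map $\pi_{uw}:[K]\to[J]$ on each edge. A labeling satisfies an edge if $\pi_{uw}$ sends the label of $u$ to the label of $w$. For every $\kappa>0$ there are constants $d,K,J$ for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a fraction $\kappa^2$ of the edges.

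Let $Z=W\times\{\pm1\}^J\times[M_0]$. Each $u\in U$ gives a clause $e_u$ with the bundles
$$Y_{u,i,s}=\{(w,\xi,l):\ w\text{ is adjacent to }u,\ \xi_{\pi_{uw}(i)}=s\},\qquad i\in[K],\ s=\pm1.$$
All bundles have size $M=d\,2^{J-1}M_0$. If a labeling satisfies every edge, then $f(w,\xi,l)=\xi_{\mathrm{label}(w)}$ equals $s$ on $Y_{u,\mathrm{label}(u),s}$. So the family is splittable.

For the other case, let $f$ take values in a Euclidean unit ball, and put $\hat f_w(j)=\mathbb E_{\xi,l}[\xi_jf(w,\xi,l)]$. Bessel's inequality gives $\sum_j|\hat f_w(j)|^2\le1$. With $w$ a uniformly random neighbor of $u$,
$$f(Y_{u,i,s})-f(e_u)=s\,\mathbb E_w\,\hat f_w(\pi_{uw}(i)).$$
Label each $u$ by an index $i$ that maximizes the norm of this vector. Label each $w$ at random, choosing $j$ with probability at least $|\hat f_w(j)|^2$. By convexity, the expected fraction of satisfied edges is at least
$$\mathbb E_u\max_{Y\in e_u}|f(Y)-f(e_u)|^2.$$
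This quantity is therefore at most $\kappa^2$, and the Cauchy–Schwarz inequality gives the stated property. □
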